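\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}

\title{Increasing Depth Leads to W-Shaped Test Risk in Over-parameterized Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nichani, Radhakrishnan and Uhler proposed the linear convolutional neural tangent kernel (CNTK) as a model for the effect of depth on interpolating networks. They derived a recursion for this kernel and argued that its test risk is U-shaped in depth, but they did not determine the risk curve. We determine it for zero-padded pooling networks and stationary Gaussian images, when the sample size is proportional to the number of pixels. We first solve the recursion and factor the kernel, uniformly in depth, into an explicit pixel weighting and an exponential moving average. On images of side $s$, the weighting changes at depths of order $s^2$ and the average at depths of order $s^3$. We then obtain the limiting bias and variance on both scales. The resulting curve has a valley on each scale, so it is not U-shaped. For two-dimensional images with uncorrelated pixels, this holds for every sampling ratio, every positive noise level and every nonzero bounded signal profile. It also holds under any smooth positive spectral density, if the sampling ratio is small and the signal exceeds the noise. Finally, for uncorrelated pixels we show that the optimal depth has order $s^2$ below an explicit noise threshold and order $s^3$ above it.
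\end{abstract}

\section{Introduction}

Models that interpolate their training data can generalize well, and linear regression has been the main tool for understanding why. When capacity is added through the number of features, the test risk of the minimum norm interpolator is known in detail \cite{Bartlett, Belkin, Hastie}. Much less is known when capacity is added through depth.

Nichani, Radhakrishnan and Uhler \cite{NRU} observed that the test risk of interpolating convolutional networks first decreases and then increases with depth. To explain this U-shape they studied the linear CNTK, which has the form $x^T\Theta_Dx'$ at depth $D$. Their Theorem~1 gives a recursion for $\Theta_D$, from which they obtain its limit as $D\to\infty$ at fixed image size. Their Theorem~2 writes the bias and variance of a general linear kernel as expectations over the training set. These results do not give the risk at intermediate depths, and the U-shape of the linear CNTK was supported by an alignment heuristic and by simulations. They asked for closed forms of the bias and variance, possibly in the limit of large dimension and sample size.

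In this work, we compute these closed forms along the whole sequence $\Theta_D$ and use them to settle whether the curve is U-shaped. Zero padding acts on the kernel in two ways, on two separate depth scales, and each produces its own valley. The risk falls, rises, falls again and rises again. We call a curve with this pattern W-shaped.

We consider images with $k$ spatial dimensions, side $s$ and $p=s^k$ pixels. Our contributions are the following.
\begin{enumerate}
\item We solve the recursion of \cite{NRU} and describe $\Theta_D$ jointly in depth and image size (Theorem~\ref{thm:kernel}). One estimate covers all $D\gtrsim s^2$, and a second one covers $D\ll s^2$.
\item For $n$ samples with $n/p\to\gamma\in(0,1)$, we find the limiting risk along every sequence of interpolating depths, up to passing to a subsequence (Theorem~\ref{thm:risk}).
\item We prove that the risk is W-shaped, with gaps that do not vanish as $s\to\infty$ (Theorem~\ref{thm:W}). For some signals the number of valleys is unbounded (Proposition~\ref{prop:many}).
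\item We identify the order of the depth that minimizes the total risk. It jumps from $s^2$ to $s^3$ at a critical noise level (Theorem~\ref{thm:opt}).
\end{enumerate}

\section{Related Work}

\noindent\textbf{Depth in Convolutional Kernels.} The CNTK was computed in \cite{Arora}. Its large depth behavior under circular padding was studied in \cite{Xiao20}, building on \cite{Xiao18}. The closest work to ours is \cite{NRU}, whose model we adopt. We use their recursion, and their observation that it acts on each diagonal of $\Theta_D$ as a tridiagonal Toeplitz matrix. Counting paths through stacked convolutions is a familiar way to study receptive fields and positional bias \cite{Luo, Geifman}, and the spatial bias caused by zero padding is documented in \cite{Pad}. To our knowledge, the risk of the linear CNTK as a function of depth has not been computed before.\\

\noindent\textbf{Risk of Linear Interpolators.} Asymptotic formulas for the risk of minimum norm and weighted minimum norm interpolation appear in \cite{Hastie, WuXu, Amari}, and non-asymptotic versions for ill-conditioned covariances appear in \cite{ChengMontanari}. They take as input the spectrum of the kernel and the position of the signal in its eigenbasis. Our task is to find these inputs as functions of depth, and then to analyze the resulting curve. The general formula (Lemma~\ref{lem:gauss} below) is not new. We include a proof because we need it in expectation, assuming only weak convergence of an unbounded spectrum.\\

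\noindent\textbf{Multiple Descent.} Risk curves with many descents in the number of features can be produced by designing the feature distribution \cite{Chen}. In Theorem~\ref{thm:W} the data are ordinary and fixed, and the second valley comes from the architecture. The comparison behind it uses a classical idea of Efron \cite{Efron} and of Lewis and Thompson \cite{Lewis}: adding an independent log-concave variable preserves monotonicity and dispersion orderings.

\section{The Role of Depth in the Linear CNTK}

We first describe the kernel, then its bias and variance, and then the shape of their sum. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Solving the Depth Recursion}

Consider a linear network on the grid $\{1,\dots,s\}^k$ with $D\ge1$ convolutional layers, filters of side $3$, zero padding, global average pooling and infinitely many channels. By \cite[Theorem 1]{NRU}, its CNTK is $x^T\Theta_Dx'$, where
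\begin{equation}\label{eq:recursion}
\Theta_D\propto\mathcal A^D(J_p),\qquad \mathcal A(X)_{ij}=\sum_{e\in\{-1,0,1\}^k}X_{i+e,j+e}.
\end{equation}
Here $J_p$ is the all-ones matrix, and entries with an index outside the grid are zero. Among the architectures of \cite{NRU}, this is the one in which depth changes how pixels are aggregated. With flattening $\Theta_D$ is diagonal, and with circular padding it does not depend on $D$.

Let $T_D=3^{-D}\mathcal A^D(J_s)$ be the matrix for $k=1$. Assume $s\ge3$, and put $N=s+1$, $\mu(\theta)=(1+2\cos\theta)/3$ and $\psi=-\log\mu$. We measure depth by the two parameters
\begin{equation}
t_D=\frac D{N^2},\qquad \rho_D=\exp\Big(-\frac{\pi D}{N^2}\,\psi'\big(\tfrac\pi N\big)\Big)=\exp\Big(-\frac{2\pi^2D}{3N^3}\big(1+O(N^{-2})\big)\Big).
\end{equation}
Define the normalized matrix $M_D$ and the weight profile $f_t$ by
\begin{align}
M_D&=\frac{\pi\,T_D}{4(1-\rho_D^2)\,\mu(\pi/N)^D},\\
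f_t(u)&=\sum_{h\ge1\text{ odd}}e^{-\pi^2(h^2-1)t/3}\Big[h\sin(\pi hu)+\frac3{4\pi t}(1-2u)\cos(\pi hu)\Big],\qquad f_\infty(u)=\sin\pi u.\label{eq:f}
\end{align}
Finally, let $\Delta_\rho$ be the $s\times s$ matrix with $(\Delta_\rho x)_i=x_i-\rho x_{i-1}$, where $x_0=0$. Its inverse is, up to scale, an exponential moving average.

\begin{theorem}\label{thm:kernel}
The feature transformation has the following properties.
\begin{enumerate}[(a)]
\item $\Theta_D\propto T_D^{\otimes k}$ has rank $\min(s,2D+1)^k$. For $i\le j$ and $L=N-(j-i)$,
\begin{equation}\label{eq:closed}
(T_D)_{ij}=\frac2L\sum_{h<L\text{ odd}}\cot\Big(\frac{\pi h}{2L}\Big)\sin\Big(\frac{\pi hi}L\Big)\,\mu\Big(\frac{\pi h}L\Big)^D.
\end{equation}
\item For every $t_0>0$ there is a constant $C$ such that, for all $s\ge C$ and all $D\ge t_0N^2$,
\begin{equation}\label{eq:factor}
\Big\|\Delta_{\rho_D}M_D\Delta_{\rho_D}^T-\diag\big(f_{t_D}(i/N)\big)_{i=1}^s\Big\|_F\le C.
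\end{equation}
Each $f_t$ is nonnegative on $[0,1]$ and has finitely many zeros there.
\item If $D=o(s^2)$, then for every fixed $C>1$ the number of eigenvalues of $\Theta_D$ in $[y,Cy)$ is $o(p)$, uniformly in $y>0$.
\end{enumerate}
\end{theorem}

Rescaling a kernel does not change its interpolator, so from now on we take $\Theta_D=M_D^{\otimes k}$.\\

\noindent\textbf{Remarks.} The diagonal matrix in \eqref{eq:factor} has Frobenius norm of order $\sqrt s$, so the error is of lower order. The estimate separates two effects of depth. For $D\asymp s^2$ we have $\rho_D\approx1$, and only the weights $f_t$ change. For $D\asymp s^3$ the weights have settled at $\sin\pi u$, and only the memory $\rho_D$ of the average changes. The diagonal limit found in \cite{NRU} is the endpoint $t=\infty$, $\rho=0$, which is approached only when $D\gg s^3$.

\subsection{Bias and Variance at Every Depth}

We use the regression model of \cite{NRU}. The rows of $X\in\R^{n\times p}$ are i.i.d.\ $\mathcal N(0,\Sigma)$, and $Y=X\beta+\mathcal N(0,\sigma^2I_n)$ with independent noise and fixed $\sigma>0$. Call $D$ \emph{interpolating} if $\Theta_D$ has rank at least $n$. For such $D$ the estimator is $\hat\beta=\Theta_DX^T(X\Theta_DX^T)^{-1}Y$, and its excess risk is
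\[
\mathcal R(D)=\E\|\hat\beta-\beta\|_\Sigma^2=\mathcal B(D)+\mathcal V(D),\qquad \mathcal B(D)=\E\big\|\E[\hat\beta\mid X]-\beta\big\|_\Sigma^2,
\]
where $\|z\|_\Sigma^2=z^T\Sigma z$. We identify $x\in\R^p$ isometrically with the step function in $L^2([0,1]^k)$ that equals $\sqrt p\,x_i$ on the cell of pixel $i$. Throughout, $k$ is fixed, $s\to\infty$, and we assume the following.
\begin{itemize}
\item The sampling ratio converges: $n/p\to\gamma\in(0,1)$.
\item The pixels are stationary: $\Sigma_{ij}=(2\pi)^{-k}\int_{[-\pi,\pi]^k}S(\xi)e^{\ii\langle i-j,\xi\rangle}d\xi$, where the spectral density $S$ is continuous, even, periodic and strictly positive. The case $S\equiv1$ is $\Sigma=I$.
\item The signal has a profile: $\beta\to b$ in $L^2([0,1]^k)$, with $b\ne0$. The signal variance $\|\beta\|_\Sigma^2$ then tends to $S(0)\|b\|^2$.
\end{itemize}

Every sequence of depths has a subsequence along which either $t_D\to0$, or $(t_D,\rho_D)$ converges to a point of the path
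\[
\Gamma=\{(t,1):0<t\le\infty\}\cup\{(\infty,\rho):0\le\rho\le1\}.
\]
Depths $D\sim ts^2$ lead to $(t,1)$, and depths $D\sim\tau s^3$ lead to $(\infty,e^{-2\pi^2\tau/3})$. All depths with $s^2\ll D\ll s^3$ lead to the corner $(\infty,1)$.

Let $U$ and $\Xi$ be independent and uniform on $[0,1]^k$ and $[-\pi,\pi]^k$. For $(t,\rho)\in\Gamma$ define
\begin{equation}
\lambda_{t,\rho}=S(\Xi)\prod_{j=1}^k\frac{f_t(U_j)}{|1-\rho e^{\ii\Xi_j}|^2},\qquad w(u)=\prod_{j=1}^k\sin\pi u_j.
\end{equation}
The next proposition gives the spectrum of $\tilde\Sigma=\Sigma^{1/2}\Theta_D\Sigma^{1/2}$ and the position of the signal in it.

\begin{prop}\label{prop:spectrum}
Suppose $(t_D,\rho_D)\to(t,\rho)\in\Gamma$. Then the empirical eigenvalue distribution of $\tilde\Sigma$ converges weakly to the law of $\lambda_{t,\rho}$. Moreover, for every $\kappa>0$,
\begin{equation}\label{eq:I}
\big\|\kappa(\tilde\Sigma+\kappa)^{-1}\Sigma^{1/2}\beta\big\|^2\longrightarrow \mathcal I_\rho(\kappa):=S(0)\int b(u)^2\Big(\frac{\kappa(1-\rho)^{2k}}{\kappa(1-\rho)^{2k}+S(0)w(u)}\Big)^2du.
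\end{equation}
\end{prop}

For a random variable $\lambda$ with values in $(0,\infty)$, define $\kappa=\kappa(\lambda)>0$, $\eta=\eta(\lambda)$ and $V=V(\lambda)$ by
\begin{equation}\label{eq:kappa}
\E\frac\lambda{\lambda+\kappa}=\gamma,\qquad \eta=\E\frac{\lambda\kappa}{(\lambda+\kappa)^2},\qquad V=\frac\gamma\eta-1.
\end{equation}
We write $\kappa(t,\rho)$ and $V(t,\rho)$ when $\lambda=\lambda_{t,\rho}$.

\begin{theorem}\label{thm:risk}
Let $D=D(s)$ be interpolating. If $D=o(s^2)$, then $\mathcal V(D)\to\infty$. If $(t_D,\rho_D)\to(t,\rho)\in\Gamma$, then
\begin{equation}
\mathcal V(D)\to\sigma^2V(t,\rho),\qquad \mathcal B(D)\to B(t,\rho):=\big(1+V(t,\rho)\big)\,\mathcal I_\rho\big(\kappa(t,\rho)\big).
\end{equation}
In particular, the bias vanishes for $s^2\lesssim D\ll s^3$ and stays positive for $D\gtrsim s^3$.
\end{theorem}

We write $R=B+\sigma^2V$ for the limiting risk. By bounded convergence, $\kappa$, $V$ and $B$ are continuous on $\Gamma$.

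\subsection{The Shape of the Risk Curve}

A U-shaped curve cannot rise and later fall. Our main result shows that the risk does so around the corner of $\Gamma$.

\begin{theorem}\label{thm:W}
Assume $\int b^2w^{-1/k}<\infty$. Suppose that one of the following holds.
\begin{enumerate}[(i)]
\item $S\equiv1$, with $k\ge1$, $\gamma\in(0,1)$ and $\sigma>0$ arbitrary.
\item $k\ge2$, $S$ is of class $C^k$, $\sigma^2<S(0)\|b\|^2$, and $\gamma$ is smaller than a positive constant depending on $k,S,\sigma,b$.
\end{enumerate}
Then there are $t,\tau\in(0,\infty)$ such that, for the depths
\[
D_1=\lceil s^{3/2}\rceil,\quad D_2=\lceil ts^2\rceil,\quad D_3=\lceil s^{5/2}\rceil,\quad D_4=\lceil\tau s^3\rceil,\quad D_5=s^4,
\]
the limits $R_i=\lim_{s\to\infty}\mathcal R(D_i)$ satisfy
\begin{equation}
\infty=R_1>R_2,\qquad R_2<R_3,\qquad R_3>R_4,\qquad R_4<R_5.
\end{equation}
In particular, for every sufficiently large $s$, the test risk is not U-shaped on the interpolating depths.
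\end{theorem}

For $k\ge2$, every bounded $b$ satisfies the integrability condition. For $k=1$, it holds when $b$ is H\"older continuous and vanishes at both endpoints.\\

\noindent\textbf{Remarks on the Two Valleys.} The mechanism is easiest to see for $k=1$ and $\Sigma=I$. Integrating out $\Xi$ gives
\[
V(t,1)=\frac{2\gamma}{\gamma-\int g^3}-1,\qquad\text{where } g=(1+4\kappa/f_t)^{-1/2}\text{ and }\int g=\gamma.
\]
The variance is therefore small when the weights $f_t$ are even. A shallow network distinguishes only pixels near the border, while a deep one gives the border almost no weight. The first valley lies between these extremes and is purely an effect of variance. The second valley is a tradeoff: shortening the moving average lowers the variance but introduces bias.\\

The next result shows that two valleys is only a lower bound.

\begin{prop}\label{prop:many}
Let $S\equiv1$. For all $k$, $\gamma$ and $\sigma$ there is a profile $b\in L^2$ for which the number of alternations between increase and decrease of $D\mapsto\mathcal R(D)$ tends to infinity with $s$.
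\end{prop}

It remains to decide which scale contains the best depth. Put
\begin{equation}
V_1=\inf_{0<t<\infty}V(t,1),\qquad \sigma_c^2=\inf\Big\{\frac{B(\infty,\rho)}{V_1-V(\infty,\rho)}:\ \rho\in[0,1],\ V(\infty,\rho)<V_1\Big\},
\end{equation}
with $\inf\emptyset=\infty$. The threshold $\sigma_c$ does not depend on $\sigma$.

\begin{theorem}\label{thm:opt}
Let $S\equiv1$. Let $D^*=D^*(s)$ be interpolating depths whose risk is within $o(1)$ of the infimum over all interpolating depths. Then $\sigma_c>0$, and
\[
D^*\asymp s^2\quad\text{if }\sigma<\sigma_c,\qquad\qquad D^*\asymp s^3\quad\text{if }\sigma>\sigma_c.
\]
The threshold is finite whenever $\gamma\le\frac12(2/\pi)^k$, which for $k=2$ includes all $\gamma\le1/5$.
\end{theorem}

\section{Discussion}

We solved the depth recursion of the linear CNTK, computed its limiting bias and variance, and located the optimal depth. One part of the picture proposed in \cite{NRU} is confirmed: for uncorrelated pixels, an intermediate depth is strictly better than both shallow and infinitely deep networks. The U-shape itself fails, because the kernel changes on two depth scales.

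Our results do not contradict the theorems or the experiments of \cite{NRU}. In particular, their MNIST experiment with the linear CNTK has noiseless labels, whereas the rise between our two valleys is caused by label noise. The results are also asymptotic, and we have not estimated how large $s$ must be for the valleys to separate. It remains open whether Theorem~\ref{thm:W}(ii) extends to all $\gamma$, and whether the nonlinear CNTK has the same two scales.

\begin{thebibliography}{99}

\bibitem{Pad} B.~Alsallakh, N.~Kokhlikyan, V.~Miglani, J.~Yuan, and O.~Reblitz-Richardson. Mind the pad -- CNNs can develop blind spots. In \emph{ICLR}, 2021.

\bibitem{Amari} S.~Amari, J.~Ba, R.~Grosse, X.~Li, A.~Nitanda, T.~Suzuki, D.~Wu, and J.~Xu. When does preconditioning help or hurt generalization? In \emph{ICLR}, 2021.

\bibitem{Arora} S.~Arora, S.~S. Du, W.~Hu, Z.~Li, R.~Salakhutdinov, and R.~Wang. On exact computation with an infinitely wide neural net. In \emph{NeurIPS}, 2019.

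\bibitem{Bartlett} P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.

\bibitem{Belkin} M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 116, 2019.

\bibitem{Chen} L.~Chen, Y.~Min, M.~Belkin, and A.~Karbasi. Multiple descent: Design your own generalization curve. In \emph{NeurIPS}, 2021.

\bibitem{ChengMontanari} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Annals of Statistics}, 52, 2024.

\bibitem{Efron} B.~Efron. Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics}, 36, 1965.

\bibitem{GLT} C.~Garoni and S.~Serra-Capizzano. \emph{Generalized Locally Toeplitz Sequences: Theory and Applications, Volume II}. Springer, 2018.

\bibitem{Geifman} A.~Geifman, M.~Galun, D.~Jacobs, and R.~Basri. On the spectral bias of convolutional neural tangent and Gaussian process kernels. In \emph{NeurIPS}, 2022.

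\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53, 2011.

\bibitem{Hastie} T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 50, 2022.

\bibitem{Lewis} T.~Lewis and J.~W. Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{Journal of Applied Probability}, 18, 1981.

\bibitem{Luo} W.~Luo, Y.~Li, R.~Urtasun, and R.~Zemel. Understanding the effective receptive field in deep convolutional neural networks. In \emph{NeurIPS}, 2016.

\bibitem{NRU} E.~Nichani, A.~Radhakrishnan, and C.~Uhler. Increasing depth leads to U-shaped test risk in over-parameterized convolutional networks. arXiv:2010.09610, 2020.

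\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34, 1973.

\bibitem{SB} J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{Journal of Multivariate Analysis}, 54, 1995.

\bibitem{WuXu} D.~Wu and J.~Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. In \emph{NeurIPS}, 2020.

\bibitem{Xiao18} L.~Xiao, Y.~Bahri, J.~Sohl-Dickstein, S.~Schoenholz, and J.~Pennington. Dynamical isometry and a mean field theory of CNNs: How to train 10,000-layer vanilla convolutional neural networks. In \emph{ICML}, 2018.

\bibitem{Xiao20} L.~Xiao, J.~Pennington, and S.~Schoenholz. Disentangling trainability and generalization in deep neural networks. In \emph{ICML}, 2020.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

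\subsection{Proof of Theorem~\ref{thm:kernel}}

\begin{proof}[Proof of (a)]
The operator $\mathcal A$ and the matrix $J_p$ are tensor powers of their one-dimensional versions, so $\Theta_D\propto T_D^{\otimes k}$. Let $k=1$. On the diagonal of length $L-1$, the operator $\mathcal A/3$ has the orthogonal eigenvectors $(\sin(\pi hi/L))_{i<L}$ with eigenvalues $\mu(\pi h/L)$, for $1\le h<L$. Each has squared norm $L/2$. Its entries sum to $\cot(\pi h/2L)$ for odd $h$ and to $0$ for even $h$. Expanding the all-ones vector gives \eqref{eq:closed}.

Let $W_0=0,W_1,\dots,W_D$ be the random walk with steps uniform on $\{-1,0,1\}$, and put $m_+=\max W$ and $m_-=-\min W$. By \eqref{eq:recursion}, $(T_D)_{ij}$ is the probability that $i+W$ and $j+W$ both stay in $\{1,\dots,s\}$. Hence
\begin{equation}\label{eq:interval}
T_D=\E[\mathbf 1_I\mathbf 1_I^T],\qquad I=\{i:\ m_-<i\le s-m_+\}.
\end{equation}
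Define the injective map $\nabla:\R^s\to\R^{\{0,\dots,s\}}$ by $(\nabla x)_a=x_{a+1}-x_a$, with $x_0=x_{s+1}=0$. Then $\mathcal L=\nabla T_D\nabla^T$ is the Laplacian of a weighted graph on $\{0,\dots,s\}$:
\begin{equation}\label{eq:laplacian}
x^T\mathcal Lx=\E\big[(x_{m_-}-x_{s-m_+})^2;\ m_-+m_+<s\big].
\end{equation}
Only vertices within distance $D$ of $0$ or $s$ carry edges. They are connected, because $\{a,s\}$ and $\{0,s-a\}$ are edges for $0\le a\le\min(D,s-1)$. There are $\min(s+1,2D+2)$ such vertices, so $\mathcal L$ and $T_D$ have rank $\min(s,2D+1)$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $t=t_D$ and $\rho=\rho_D=e^{-\alpha/N}$, so that $\alpha=D\frac\pi N\psi'(\frac\pi N)=\frac{2\pi^2t}3(1+O(N^{-2}))$. Constants depend only on $t_0$, and $N$ is large.

\emph{Step 1: a smooth interpolation.} Fix a smooth even function $\chi$ that equals $\frac\theta2\cot\frac\theta2$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. For $0\le u\le v\le1$ put $\ell=1+u-v$ and $\theta=\pi h/(N\ell)$, and define
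\[
g(u,v)=\sum_{h\text{ odd}}c_h(\ell)\sin\Big(\frac{\pi hu}\ell\Big)e^{-\Phi_h(\ell)},\qquad c_h(\ell)=\frac{\chi(\theta)}h,\qquad \Phi_h(\ell)=D\big[\psi(\theta)-\psi(\tfrac\pi N)\big]-\alpha(1-\ell).
\]
Terms with $\theta\ge1$ are read as zero. The function $g$ is smooth on the triangle, and $g(0,v)=0$. We have $|\mu|\le\mu(\frac12)<1$ on $[\frac12,\pi]$, while $\mu(\pi/N)\to1$. Hence \eqref{eq:closed} gives
\begin{equation}\label{eq:Mg}
(1-\rho^2)(M_D)_{ij}=\rho^{j-i}g_{ij}+O(e^{-cD})\quad(i\le j),\qquad g_{ij}:=g(i/N,j/N).
\end{equation}
Since $1-\rho^2\ge c/N$ and $D\ge t_0N^2$, the error term contributes $O(N^2e^{-cD})=O(1)$ to \eqref{eq:factor}. We omit it below.

\emph{Step 2: derivative bounds.} We claim that
\begin{equation}\label{eq:deriv}
\text{all partial derivatives of $g$ of order }r\in\{0,1,2\}\text{ are }O(t^{r/2}).
\end{equation}
On $[0,1]$ we have $\psi''(\theta)=(4+2\cos\theta)/(1+2\cos\theta)^2\asymp1$ and $\psi'(\theta)\asymp\theta$. Therefore, for $\theta\le1$,
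\[
\Phi_h'(\ell)=\alpha-\frac{D\theta\psi'(\theta)}\ell,\qquad \Phi_h''(\ell)=\frac{D(2\theta\psi'(\theta)+\theta^2\psi''(\theta))}{\ell^2}\asymp\frac{th^2}{\ell^4}.
\]
With $y=h/\ell-1$, this implies
\[
\Phi_h\ge cty^2,\qquad|\Phi_h'|\le Cty(1+y)^2,\qquad|\Phi_h''|\le Ct(1+y)^4.
\]
For $h=1$, the first two bounds follow by integrating $\Phi_1''$ from $\Phi_1(1)=\Phi_1'(1)=0$. For $h\ge3$, they follow from $y\ge2$ and $\Phi_h\ge\Phi_h-\Phi_1=D[\psi(\theta)-\psi(\theta/h)]\ge cD\theta^2$.

Because $u\le\ell$, the derivatives of order $r$ of $c_h(\ell)\sin(\pi hu/\ell)$ are $O((1+y)^r)$. Using $t\ge t_0$, a derivative of order $r$ of the $h$-th term is thus at most $t^{r/2}e^{-cty^2}$ times a fixed polynomial in $\sqrt t\,y$. Since $y\ge h-1$, summing over $h$ proves \eqref{eq:deriv}.

\emph{Step 3: off-diagonal entries.} Put $\omega=\rho^2/(1-\rho^2)=1/(e^{2\alpha/N}-1)$. Then $\omega\le N/(2\alpha)\le CN/t$ and $\omega=N/(2\alpha)+O(1)$. For $i<j$, the $(i,j)$ entry of $\Delta_\rho M_D\Delta_\rho^T$ is
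\[
\rho^{j-i}\big[(g_{ij}-g_{i,j-1})+\omega(g_{ij}-g_{i,j-1}-g_{i-1,j}+g_{i-1,j-1})\big].
\]
By \eqref{eq:deriv} this is $O(\rho^{j-i}\sqrt t/N)$. The squares of these entries sum to at most $CN\omega t/N^2\le C$.

\emph{Step 4: diagonal entries.} With $u=i/N$, the $(i,i)$ entry is
\[
g_{ii}+\omega(g_{ii}-2g_{i-1,i}+g_{i-1,i-1})=g(u,u)+\frac\omega N(\partial_u-\partial_v)g(u,u)+O(1/N).
\]
Evaluating $c_h$, $\Phi_h$ and their derivatives at $\ell=1$, we have
\[
(\partial_u-\partial_v)g(u,u)=\sum_{h\text{ odd}}e^{-\Phi_h}\big[2(c_h'-c_h\Phi_h')\sin(\pi hu)+\pi hc_h(1-2u)\cos(\pi hu)\big].
\]
This is $O(1)$ uniformly in $t$, because $\Phi_1'(1)=0$ and $\Phi_h(1)\ge ct(h^2-1)$. We may therefore replace $\omega/N$ by $1/(2\alpha)$. Up to $O(1/N)$, the entry equals
\[
\sum_{h\text{ odd}}e^{-\Phi_h}\Big[\Big(c_h\Big(1-\frac{\Phi_h'}\alpha\Big)+\frac{c_h'}\alpha\Big)\sin(\pi hu)+\frac{\pi hc_h}{2\alpha}(1-2u)\cos(\pi hu)\Big].
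\]
For $h\le N/(2\pi)$ we have $c_h'=O(h/N^2)$. By the Taylor expansions of $\chi$ and $\psi$, the quantities
\[
hc_h,\qquad 1-\frac{\Phi_h'}\alpha=\frac{h\psi'(\pi h/N)}{\psi'(\pi/N)},\qquad\Phi_h,\qquad\frac\pi{2\alpha}
\]
equal $1$, $h^2$, $\pi^2t(h^2-1)/3$ and $3/(4\pi t)$ respectively, each up to a factor $1+O(h^2/N^2)$. The resulting errors are summable against $e^{-ct(h^2-1)}$. The terms with $h>N/(2\pi)$, here and in \eqref{eq:f}, sum to $O(e^{-cN^2})$. So the entry is $f_t(i/N)+O(1/N)$, and \eqref{eq:factor} follows.

Diagonal entries of a positive semi-definite matrix are nonnegative. Letting $N\to\infty$ with $t_D\to t$ shows that $f_t\ge0$. For $t<\infty$ the function $f_t$ is entire and $f_t(0)>0$, so it has finitely many zeros in $[0,1]$. The same is clear for $f_\infty$.
\end{proof}

\begin{proof}[Proof of (c)]
The eigenvalues of a tensor power are products of eigenvalues. Fixing all factors but one, we see that it suffices to treat $k=1$.

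\emph{Step 1: the maximum of the walk.} For $a\ge0$ let $P(a)=\PP(m_+=a)$ and $\bar P(a)=\PP(m_+\ge a)$. The reflection principle gives $P(a)=\PP(W_D=a)+\PP(W_D=a+1)$. Convolution preserves log-concavity of sequences, so $P$ is log-concave, and by symmetry of $W_D$ it is nonincreasing. Summing $P(a+j)P(0)\le P(a)P(j)$ over $j\ge0$ gives
\begin{equation}\label{eq:hazard}
\bar P(a)\le P(a)/P(0),\qquad\text{where }1/P(0)=O(\sqrt D)=o(s).
\end{equation}
The bound on $P(0)$ follows from Chebyshev's inequality, since $0$ is a mode of $W_D$. Let $J(y)$ be the number of $0\le a<s/2$ with $P(a)\ge y$. Applying \eqref{eq:hazard} at the first $a$ with $P(a)<Cy$ shows that
\begin{equation}\label{eq:J}
J(y)-J(Cy)\le C/P(0)=o(s)\quad\text{for each fixed $C>1$, uniformly in }y.
\end{equation}

\emph{Step 2: counting eigenvalues of $\mathcal L$.} Let $\nu_{\mathcal L}(y)$ be the number of eigenvalues of $\mathcal L$ that are at least $y$. We claim that, uniformly in $y>0$,
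\begin{equation}\label{eq:count}
\nu_{\mathcal L}(4y)\le2J(y)+1,\qquad\nu_{\mathcal L}(y/2)\ge2J(y)-o(s).
\end{equation}
Vertex $a$ has weighted degree at most $P(a)+P(s-a)$. Delete the vertices $a$ and $s-a$ for each $a$ counted by $J(y)$, and the middle vertex if there is one. The remaining principal submatrix has norm less than $4y$ by Gershgorin's theorem. Interlacing gives the first bound.

For the second bound, choose an integer $h$ with $\sqrt D\ll h\ll s$. Call $a\in[h,s/2)$ \emph{regular} if $\PP(m_+=a,\,m_-\ge h)\le P(a)/2$. A walk that visits both $a_0$ and $-h$ must travel distance $a_0+h$ after the first of these visits. By the strong Markov property and \eqref{eq:hazard},
\[
\PP(m_+\ge a_0,\ m_-\ge h)\le\bar P(a_0+h)\le P(a_0+h)/P(0).
\]
Each irregular $a\in[a_0,a_0+h)$ contributes more than $P(a_0+h)/2$ to the left side. Each such block therefore has at most $2/P(0)$ irregular values, and there are $O(s\sqrt D/h)=o(s)$ in total.

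Let $x$ be supported on the vertices $a$ and $s-a$ with $a$ regular and $P(a)\ge y$. In \eqref{eq:laplacian}, keep only the disjoint events $\{m_+=a,\,m_-<h\}$ and $\{m_-=a,\,m_+<h\}$. Each has probability at least $y/2$, and $x$ vanishes at distance less than $h$ from either end. Hence $x^T\mathcal Lx\ge\frac y2\|x\|^2$, which proves \eqref{eq:count}.

\emph{Step 3: back to $T_D$.} The matrix $\mathcal L$ has the same nonzero eigenvalues as $T_D^{1/2}\nabla^T\nabla T_D^{1/2}$. The eigenvalues $4\sin^2(\pi j/2N)$ of $\nabla^T\nabla$ are at most $4$. For $\varepsilon\in(0,1)$, at most $\varepsilon N$ of them are below $\varepsilon^2$. Therefore $\nu_{\mathcal L}(4y)\le\nu_{T_D}(y)\le\nu_{\mathcal L}(\varepsilon^2y)+\varepsilon N$. By \eqref{eq:count} and \eqref{eq:J},
\[
\nu_{T_D}(y)-\nu_{T_D}(Cy)\le2J(\varepsilon^2y/4)-2J(8Cy)+\varepsilon N+o(s)=\varepsilon N+o(s),
\]
uniformly in $y$. Since $\varepsilon$ is arbitrary, the claim follows.
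\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectrum}}

We use the calculus of $k$-level generalized locally Toeplitz sequences \cite{GLT}. It assigns to certain sequences of $s^k\times s^k$ matrices a symbol, which is a function of $(u,\xi)\in[0,1]^k\times[-\pi,\pi]^k$, and it has the following properties.
\begin{itemize}
\item Toeplitz matrices generated by an integrable $\phi$ have symbol $\phi(\xi)$. The matrices $\diag(\phi(i/s))$ with $\phi$ continuous have symbol $\phi(u)$. Matrices of Frobenius norm $o(\sqrt p)$ have symbol $0$.
\item Symbols respect sums, products, adjoints and continuous functions of Hermitian matrices. They respect inverses when the symbol is nonzero almost everywhere.
\item The empirical eigenvalue distribution of a Hermitian sequence converges weakly to the law of its symbol at $(U,\Xi)$.
\end{itemize}

\begin{proof}
\emph{The spectrum.} By \eqref{eq:factor}, $\Delta_{\rho_D}M_D\Delta_{\rho_D}^T$ differs from $\diag(f_t(i/s))$ by $o(\sqrt s)$ in Frobenius norm. Their $k$-th tensor powers thus differ by $o(\sqrt p)$, and both have symbol $\prod_jf_t(u_j)$. The matrices $\Delta_{\rho_D}^{\otimes k}$ are invertible and have symbol $\prod_j(1-\rho e^{\ii\xi_j})$, and $\Sigma^{1/2}$ has symbol $S^{1/2}$. The first claim follows.

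\emph{The signal.} Regard matrices as operators on $L^2$ that vanish on the orthogonal complement of the step functions. We claim that $(1-\rho_D)^2M_D$ is uniformly bounded and converges strongly to an injective positive operator $\mathcal K_t$ on $L^2[0,1]$, where $\mathcal K_\infty$ is multiplication by $\sin\pi u$.

If $t<\infty$, then $(1-\rho_D)^2M_D=(c_t+o(1))T_D/s$ for some $c_t>0$. By \eqref{eq:interval}, Donsker's theorem and bounded convergence, $T_D/s$ converges in Hilbert--Schmidt norm to the operator with quadratic form $\phi\mapsto\E(\int_I\phi)^2$. Here $I=(m_-,1-m_+)$, possibly empty, is formed from the extremes of a Brownian motion run for time $2t/3$. The support of $(m_-,m_+)$ is $[0,\infty)^2$. So the form vanishes only if $\phi$ integrates to zero on every interval, that is, only if $\phi=0$.

If $t=\infty$, then $g(u,u)\to\sin\pi u$ uniformly. By \eqref{eq:Mg} and \eqref{eq:deriv}, the $(i,j)$ entry of $(1-\rho_D)^2M_D$ is
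\[
\frac{1-\rho_D}{1+\rho_D}\,\rho_D^{|i-j|}\Big[\sin\frac{\pi i}N+o(1)+O\Big(\frac{\sqrt{t_D}\,|i-j|}N\Big)\Big]+O(e^{-cD}).
\]
The prefactor is a probability distribution in $j-i\in\mathbb Z$, with mean absolute value $2\rho_D/(1-\rho_D^2)\le CN/t_D=o(N)$. Averaging against it has norm at most $1$, and it converges strongly to the identity, as one checks on Lipschitz functions that vanish at $0$ and $1$. The error terms have absolute row and column sums $o(1)+O(t_D^{-1/2})$, and hence operator norm $o(1)$. This proves the claim.

Shifts by a fixed number of pixels converge strongly to the identity. Approximating $S$ uniformly by trigonometric polynomials, we get $\Sigma\to S(0)I$ strongly. For uniformly bounded operators, strong convergence is preserved by products and tensor products, and by continuous functions in the self-adjoint case. Therefore $\Sigma^{1/2}\beta\to S(0)^{1/2}b$, and
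\[
A_s:=(1-\rho_D)^{2k}\tilde\Sigma\longrightarrow A:=S(0)\mathcal K_t^{\otimes k}\quad\text{strongly}.
\]
The left side of \eqref{eq:I} equals $\|\kappa_s(A_s+\kappa_s)^{-1}\Sigma^{1/2}\beta\|^2$, where $\kappa_s=\kappa(1-\rho_D)^{2k}$. If $\rho<1$, then $t=\infty$ and \eqref{eq:I} follows. If $\rho=1$, then $\kappa_s\to0$. By monotonicity in $\kappa_s$, the upper limit is at most $S(0)\|\varepsilon(A+\varepsilon)^{-1}b\|^2$ for every $\varepsilon>0$. This tends to $0$ with $\varepsilon$, because $A$ is injective.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

We work in an eigenbasis of $\tilde\Sigma$, so that $\tilde\Sigma=\diag(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. Write $X=Z\Sigma^{1/2}$, where $Z$ has independent standard Gaussian columns $z_1,\dots,z_p\in\R^n$. Put $G=Z\tilde\Sigma Z^T$ and $H=\tilde\Sigma Z^TG^{-1}$. Then $\Sigma^{1/2}\hat\beta=HY$, and as in \cite[Theorem 2]{NRU},
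\begin{equation}
\mathcal V=\sigma^2\,\E\|H\|_F^2,\qquad\mathcal B=\E\|(I-HZ)\Sigma^{1/2}\beta\|^2.
\end{equation}
We use two published results. First, an $n\times n'$ standard Gaussian matrix $Z'$ with $n'\ge n\ge2$ satisfies \cite[Proposition A.3]{HMT}
\begin{equation}\label{eq:hmt}
\PP\Big(\|Z'^\dagger\|\ge\frac{e\sqrt{n'}}{n'-n+1}\,x\Big)\le x^{-(n'-n+1)}\qquad(x\ge1).
\end{equation}
Second, suppose that the empirical distribution of the $\lambda_i$ converges weakly to the law of a random variable $\lambda$. By \cite[Theorem 1.1]{SB}, the empirical eigenvalue distribution of $G/n$ then converges vaguely, almost surely, to a deterministic measure whose Stieltjes transform satisfies
\begin{equation}\label{eq:sb}
z=-\frac1{m(z)}+\frac1\gamma\,\E\frac\lambda{1+\lambda m(z)}\qquad(\operatorname{Im}z>0).
\end{equation}

\begin{lemma}\label{lem:gauss}
Suppose that the empirical distribution of the $\lambda_i$ converges weakly to the law of a random variable $\lambda\in(0,\infty)$, and that $\|\beta\|_\Sigma$ is bounded. With $\kappa$ and $V$ as in \eqref{eq:kappa}, we have $\|H\|_F^2\to V$ in $L^2$, and
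\[
\mathcal B=(1+V)\,\|\kappa(\tilde\Sigma+\kappa)^{-1}\Sigma^{1/2}\beta\|^2+o(1).
\]
\end{lemma}

\begin{proof}
We say that a sequence has bounded moments if each fixed moment is bounded for large $n$. Fix $\gamma'\in(\gamma,1)$. For some $c>0$ and all large $n$, at least $\gamma'p$ of the $\lambda_i$ exceed $c$. By \eqref{eq:hmt}, $\|nG^{-1}\|$ has bounded moments, and it is bounded by a constant with probability tending to one. So the limiting measure is supported away from $0$, and $m$ is analytic near $0$ with $m(0)>0$. Equation \eqref{eq:sb} extends to a neighborhood of $0$, because $|\lambda/(1+\lambda m)|\le1/\Real m$. Evaluating it and its derivative at $0$ gives, in probability,
\[
\Tr G^{-1}\to m(0)=\frac1\kappa,\qquad n\Tr G^{-2}\to m'(0)=\frac\gamma{\kappa^2\eta}.
\]

Let $G_i$ and $H_i$ be defined like $G$ and $H$ with feature $i$ deleted. Deleting an arbitrary feature $i=i(s)$ does not change the limiting law of the $\lambda_j$. Hence every limit that we prove for $G$ or $H$ also holds for $G_i$ or $H_i$, uniformly in $i$. Put $q_i=z_i^TG_i^{-1}z_i$ and $r_i=nz_i^TG_i^{-2}z_i$. Their conditional variances given $G_i$ are $O_P(1/n)$. So $q_i\to1/\kappa$ and $r_i\to\gamma/(\kappa^2\eta)$ in probability, uniformly in $i$.

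The variables $r_i$ have bounded moments, and we check that $1/q_i$ does too. Choose $C$ such that at most $n/2$ of the $\lambda_j$ exceed $C$. Let $\Pi$ project onto the orthogonal complement of the corresponding $z_j$, $j\ne i$. Then
\[
q_i=\max_x\,(2x^Tz_i-x^TG_ix)\ge\frac{\|\Pi z_i\|^2}{C\|Z\|^2},
\]
by restricting $x$ to the range of $\Pi$. The numerator is chi-squared with at least $n/2$ degrees of freedom, and $\|Z\|^2/n$ has bounded moments.

By the Sherman--Morrison formula, $G^{-1}z_i=G_i^{-1}z_i/(1+\lambda_iq_i)$. Hence
\[
\|H\|_F^2=\frac1n\sum_ir_i\Big(\frac{\lambda_i}{1+\lambda_iq_i}\Big)^2.
\]
The bracket differs from $\lambda_i\kappa/(\lambda_i+\kappa)$ by at most $|1/q_i-\kappa|$. The moment bounds and the identity $\E[\lambda^2/(\lambda+\kappa)^2]=\gamma-\eta$ now give $\|H\|_F^2\to(\gamma-\eta)/\eta=V$ in $L^2$.

Changing the sign of a column of $Z$ conjugates $HZ$ by a diagonal sign matrix. So $\E[(I-HZ)^T(I-HZ)]$ is diagonal. By Sherman--Morrison, its $i$-th entry is
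\[
\E\,\frac{1+\|H_iz_i\|^2}{(1+\lambda_iq_i)^2}.
\]
The numerator has mean $1+V+o(1)$ and a bounded second moment. The factor $(1+\lambda_iq_i)^{-2}$ differs from $\kappa^2/(\lambda_i+\kappa)^2$ by at most $\min(1,2|\log(\kappa q_i)|)$, which tends to $0$ in $L^2$. By Cauchy--Schwarz, the entry is $(1+V)\kappa^2/(\lambda_i+\kappa)^2+o(1)$, uniformly in $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By Theorem~\ref{thm:kernel}(b), $\lambda_{t,\rho}\in(0,\infty)$ almost surely. The limits on $\Gamma$ therefore follow from Lemma~\ref{lem:gauss} and Proposition~\ref{prop:spectrum}.

Now let $D=o(s^2)$. Fix $0<\varepsilon<(1-\gamma)/2$ and put $l=\lceil\varepsilon p\rceil$. Split the columns of $Z$ and the rows of $H$ after index $n+2l$, so that $I=ZH=Z_{(1)}H_{(1)}+Z_{(2)}H_{(2)}$. If $\lambda_{n+2l}=0$, then $H_{(2)}=0$. Otherwise, \eqref{eq:hmt} applied to the first $n+l$ columns gives
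\[
\|H_{(2)}\|_F\le\lambda_{n+2l}\|Z\|_F\|G^{-1}\|=O_P(\lambda_{n+2l}/\lambda_{n+l}).
\]
The ordered eigenvalues of $\tilde\Sigma$ and $\Theta_D$ agree up to factors in $[\min S,\max S]$. So the last ratio tends to $0$, since otherwise $l$ eigenvalues of $\Theta_D$ would lie in an interval $[y,Cy)$ along a subsequence, contrary to Theorem~\ref{thm:kernel}(c). Since $Z_{(1)}^\dagger Z_{(1)}$ is an orthogonal projection,
\[
\|H\|_F\ge\|Z_{(1)}^\dagger Z_{(1)}H_{(1)}\|_F\ge\|Z_{(1)}^\dagger\|_F-\|Z_{(1)}^\dagger\|\,\|Z_{(2)}\|\,\|H_{(2)}\|_F=\|Z_{(1)}^\dagger\|_F-o_P(1).
\]
Lemma~\ref{lem:gauss} with $n+2l$ equal eigenvalues gives $\|Z_{(1)}^\dagger\|_F^2\to\gamma/(2\varepsilon)$. Hence $\liminf\mathcal V\ge\sigma^2\gamma/(2\varepsilon)$, and $\varepsilon$ is arbitrarily small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:W}}

We show that the variance decreases to first order when we leave the corner $(\infty,1)$ in either direction. Let $F(y)=1/(1+e^{-y})$, and let $Z_0$ be an independent logistic variable, with density $F'$. Put $w_j=\sin\pi U_j$ and $a_j=|1-e^{\ii\Xi_j}|^2$. With $x=\log\kappa$, definition \eqref{eq:kappa} reads $\gamma=\E F(\log\lambda-x)$ and $\eta=\E F'(\log\lambda-x)$.

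\begin{lemma}\label{lem:perturb}
Let $\lambda_\varepsilon$, $\varepsilon\ge0$, be positive random variables with $\varepsilon^{-1}\log(\lambda_\varepsilon/\lambda_0)\to\zeta$ almost surely as $\varepsilon\downarrow0$. Suppose that for some $0<|\theta|\le1$ and all small $\varepsilon$, the quotients $|\lambda_\varepsilon^\theta-\lambda_0^\theta|/\varepsilon$ are dominated by an integrable variable. Put $x_\varepsilon=\log\kappa(\lambda_\varepsilon)$ and
\[
q(x)=\E F'(\log\lambda_0-x),\qquad A(x)=\E[\zeta F'(\log\lambda_0-x)].
\]
Then $x_\varepsilon=x_0+\varepsilon(A/q)(x_0)+o(\varepsilon)$, and
\[
V(\lambda_\varepsilon)=V(\lambda_0)+\varepsilon\,\big(1+V(\lambda_0)\big)\,(A/q)'(x_0)+o(\varepsilon).
\]
\end{lemma}

\begin{proof}
We have $|F''(y)|\le F'(y)\le e^{\theta y}$. So the increments of $F$ and $F'$ between $y$ and $y'$ are at most $|e^{\theta y}-e^{\theta y'}|/|\theta|$. Also $|\zeta|\lambda_0^\theta$ is integrable, so $A$ can be differentiated under the expectation. Bounded convergence gives $x_\varepsilon\to x_0$. Dominated convergence then gives
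\[
\gamma=\E F(\log\lambda_0-x_\varepsilon)+\varepsilon A(x_0)+o(\varepsilon),\qquad\eta(\lambda_\varepsilon)=q(x_\varepsilon)-\varepsilon A'(x_0)+o(\varepsilon).
\]
The first identity yields the expansion of $x_\varepsilon$. Substituting it in the second gives $\eta(\lambda_\varepsilon)=q(x_0)[1-\varepsilon(A/q)'(x_0)]+o(\varepsilon)$.
\end{proof}

The variables $\log w_j$ and $\log a_j$ do not have log-concave densities. The next lemma shows that adding a single logistic variable makes their signed sum log-concave, however many of them there are.

\begin{lemma}\label{lem:logconcave}
For all $l,l'\ge0$, the variable $Z_0+\sum_{j\le l}\log w_j-\sum_{j\le l'}\log a_j$ has a log-concave density.
\end{lemma}

\begin{proof}
We use Pr\'ekopa's theorem \cite{Prekopa}: marginals, and hence convolutions, of log-concave functions are log-concave. Let $G_a$ denote a Gamma$(a)$ variable, and let $Q_1,Q_2,\dots$ be Beta$(\frac12,\frac12)$ variables. Factors in each product below are independent. Both $w_j^2$ and $a_j/4$ are distributed as $Q_1$. So is $\cosh^{-2}z$, when $z$ has density $1/(\pi\cosh z)$.

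We claim that $\log(G_{1/2}Q_1\cdots Q_l)$ has density $e^{x/2}h_l(x)$, with $h_l$ log-concave and nonincreasing. This holds for $h_0(x)=e^{-e^x}/\sqrt\pi$. The representation of $Q_1$ gives
\[
h_{l+1}(x)=\frac1\pi\int_\R h_l(x+2\log\cosh z)\,dz.
\]
The integrand is jointly log-concave in $(x,z)$, because $\log h_l$ is concave and nonincreasing and $\log\cosh$ is convex. It is also nonincreasing in $x$. The claim follows by induction.

We now use the classical identities in law $G_1Q_1=G_{1/2}$, $G_1^2=4G_{1/2}G_1$ and $e^{Z_0}=G_1/G_1'$. By the first identity and the claim, $X_l=\log(G_1Q_1\cdots Q_l)$ has a log-concave density for $l\ge1$, and this is clear for $l=0$. By the other two identities, the variable in the lemma is distributed as a constant plus $\frac12\log G_{1/2}+\frac12X_l-X'_{l'}$, where $X'_{l'}$ is a copy of $X_{l'}$ and the three terms are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
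Let $\lambda_0=\lambda_{\infty,1}=S(\Xi)\prod_jw_j/a_j$ and $R_*=R(\infty,1)=\sigma^2V(\infty,1)$.

\emph{Step 1: two perturbations of the corner.} On the shallow side, put $\varepsilon=3/(4\pi t)$ and $\lambda_\varepsilon=\lambda_{t,1}$. By \eqref{eq:f}, $f_t(u)=\sin\pi u+\varepsilon(1-2u)\cos\pi u+O(\varepsilon^2)$ uniformly in $u$. Lemma~\ref{lem:perturb} applies with
\[
\zeta=\sum_j\zeta_j,\qquad\zeta_j=(1-2U_j)\cot\pi U_j,\qquad\theta=\tfrac14.
\]
Indeed, $|f_t(U_j)^{1/4}-w_j^{1/4}|\le C\varepsilon w_j^{-3/4}$, so the quotients are dominated by the integrable variable $C\sum_jw_j^{-3/4}\prod_ia_i^{-1/4}$.

On the deep side, put $\delta=(1-\rho)^2/\rho$, so that $|1-\rho e^{\ii\Xi_j}|^2=\rho(a_j+\delta)$. Since $V$ is invariant under scaling of $\lambda$, we may use $\lambda_\delta=\rho^k\lambda_{\infty,\rho}=S(\Xi)\prod_jw_j/(a_j+\delta)$. Lemma~\ref{lem:perturb} applies, with $\delta$ in place of $\varepsilon$, and with
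\[
\zeta=\sum_j\zeta_j,\qquad\zeta_j=-1/a_j,\qquad\theta=-\tfrac34.
\]
Here the quotients are dominated by $C\sum_ja_j^{-1/4}\prod_iw_i^{-3/4}$.

On each side the $\zeta_j$ have a common sign. So $A=\sum_jA_j$, where each $A_j(x)=\E[\zeta_jF'(\log\lambda_0-x)]$ is finite. Steps 2 and 3 show that $(A_j/q)'(x_0)<0$ on both sides. This gives constants $c_1,c_2>0$ with
\begin{equation}\label{eq:corner}
V(t,1)=V(\infty,1)-\frac{c_1}t+o(1/t),\qquad V(\infty,\rho)=V(\infty,1)-c_2\delta+o(\delta).
\end{equation}

\emph{Step 2: the sign in case (i).} Let $Y=\log w_j$ on the shallow side and $Y=-\log a_j$ on the deep side. In both cases $\zeta_j=\phi(Y)$ with $\phi$ strictly decreasing. On the shallow side this holds because $(1-2u)\cot\pi u$ is symmetric about $\frac12$ and decreasing on $(0,\frac12]$. The variable $\log\lambda_0-Y+Z_0$ is independent of $Y$. Let $r$ be its density. It is positive and real analytic and satisfies $|r'|\le r$, being a mixture of shifted logistic densities. We have $q(x)=\E\,r(x-Y)$ and $A_j(x)=\E[\phi(Y)r(x-Y)]$. Differentiating gives
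\begin{equation}\label{eq:cov}
(A_j/q)'(x)=\operatorname{Cov}_x\big(\phi(Y),\,(\log r)'(x-Y)\big),
\end{equation}
where the law of $Y$ is reweighted by $r(x-Y)/q(x)$. By Lemma~\ref{lem:logconcave}, $(\log r)'(x-Y)$ is nondecreasing in $Y$. It is not constant on the support of $Y$, which is a half-line. Otherwise $r$ would be an exponential on all of $\R$ by analyticity. Hence the covariance is strictly negative for every $x$.

\emph{Step 3: the sign in case (ii).} Since $\gamma=\int_{x_0}^\infty q$, we have $x_0\to\infty$ as $\gamma\to0$. So it suffices to treat large $x$.

On the shallow side, $Y=\log w_j$ is still independent of $\log\lambda_0-Y$, and \eqref{eq:cov} still holds. As $Y\le0$, it suffices to show that $(\log r)''(x)<0$ for all large $x$. For $-1<\Real z<\frac12$,
\[
\int e^{zx}r(x)\,dx=\frac{\pi z}{\sin\pi z}\,(\E w_1^z)^{k-1}\;\E\Big[S(\Xi)^z\prod_ia_i^{-z}\Big].
\]
Let $\mathsf P_i$ be the operator that sets $\xi_i=0$, and expand $S^z=\prod_i(\mathsf P_i+(1-\mathsf P_i))S^z$. The term that has $1-\mathsf P_i$ exactly for $i\in\mathcal J$ depends only on $(\xi_i)_{i\in\mathcal J}$. On vertical strips it is $O((1+|z|)^k\prod_{i\in\mathcal J}|\xi_i|)$. Its contribution to the last expectation is therefore $(\E a_1^{-z})^{k-|\mathcal J|}$ times a function that is analytic for $\Real z<1$ and grows at most polynomially on closed substrips. The function $\E a_1^{-z}=\Gamma(1-2z)/\Gamma(1-z)^2$ has a simple pole at $\frac12$, and the term $\mathcal J=\emptyset$ is $S(0)^z(\E a_1^{-z})^k$. So the transform continues to $-1<\Real z<1$, with a single pole, at $\frac12$, of order exactly $k$. It decays exponentially in $|\operatorname{Im}z|$ because of the factor $1/\sin\pi z$. Moving the inversion contour to $\Real z=\frac34$ gives
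\[
r(x)=\mathcal P(x)e^{-x/2}+O(e^{-3x/4})\qquad(x\to\infty).
\]
Here $\mathcal P$ is a polynomial of degree $k-1$, whose leading coefficient is positive since $r>0$. The derivatives of the remainder obey the same bound. Thus $(\log r)''(x)=-(k-1+o(1))/x^2<0$.

The same argument gives an expansion of this form for $q$. In particular, $q'(x)<0$ for large $x$, and
\begin{equation}\label{eq:smallgamma}
V(\infty,1)=\frac{\int_{x_0}^\infty q}{q(x_0)}-1\to1\qquad(\gamma\to0).
\end{equation}

On the deep side, for $-1<\Real z<-\frac12$,
\[
-\int e^{zx}A_j(x)\,dx=\frac{\pi z}{\sin\pi z}\,(\E w_1^z)^k\;\E\Big[S(\Xi)^za_j^{-1-z}\prod_{i\ne j}a_i^{-z}\Big].
\]
Splitting $S^z=\mathsf P_jS^z+(1-\mathsf P_j)S^z$ continues this function to $-1<\Real z<0$, with one simple pole, at $-\frac12$. Moving the contour to $\Real z=-\frac14$ gives $-A_j(x)=ce^{x/2}+O(e^{x/4})$ with $c>0$, and the expansion may be differentiated. So for large $x$, $-A_j$ is positive with positive derivative, while $q$ is positive with negative derivative. Hence $(A_j/q)'(x)<0$. This completes the proof of \eqref{eq:corner}.

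\emph{Step 4: the bias near the corner.} Let $\kappa_\delta=\kappa(\lambda_\delta)$, which tends to $\kappa_0>0$. Then $\kappa(\infty,\rho)(1-\rho)^{2k}=\kappa_\delta\delta^k$, and
\begin{equation}\label{eq:biasdelta}
B(\infty,\rho)=\big(1+V(\infty,\rho)\big)S(0)\int b^2z_\delta^2,\qquad z_\delta=\frac{\kappa_\delta\delta^k}{\kappa_\delta\delta^k+S(0)w}.
\end{equation}
We have $z_\delta^2/\delta\to0$ almost everywhere, and $z_\delta^2/\delta\le z_\delta^{1/k}/\delta\le Cw^{-1/k}$. By dominated convergence, $B(\infty,\rho)=o(\delta)$. Together with \eqref{eq:corner} and $B(t,1)=0$, this shows that
\begin{equation}\label{eq:hump}
R(t,1)<R_*\ \text{ for all large finite }t,\qquad R(\infty,\rho)<R_*\ \text{ for all }\rho<1\text{ close to }1.
\end{equation}

\emph{Step 5: infinite depth is not optimal.} In case (i), apply Lemma~\ref{lem:perturb} to $\lambda_{\infty,\rho}$ at $\rho=0$, with $\theta=1$ and $\zeta=2\sum_j\cos\Xi_j$. This $\zeta$ has mean zero and is independent of $\lambda_{\infty,0}=w(U)$, so $A\equiv0$. Hence $\kappa$ and $V$ change only by $o(\rho)$. Differentiating \eqref{eq:I} gives
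\begin{equation}\label{eq:end}
R(\infty,\rho)=R(\infty,0)-4k\rho\,(1+V)\int\frac{b^2\kappa^2w}{(\kappa+w)^3}+o(\rho),
\end{equation}
with $\kappa$ and $V$ evaluated at $(\infty,0)$. The integral is positive, so $\rho=0$ does not minimize $R(\infty,\cdot)$.

In case (ii), let $\gamma\to0$. Then $R_*\to\sigma^2$ by \eqref{eq:smallgamma}. Also $\kappa(\infty,0)\to\infty$, so $R(\infty,0)\ge\mathcal I_0(\kappa(\infty,0))\to S(0)\|b\|^2>\sigma^2$. Thus $R(\infty,0)>R_*$ for small $\gamma$, and again $\rho=0$ is not a minimizer.

\emph{Step 6: conclusion.} By \eqref{eq:hump} and Step 5, the continuous function $R(\infty,\cdot)$ attains its minimum at some $\rho^\circ\in(0,1)$, and the minimum is strictly below both $R_*$ and $R(\infty,0)$. Choose $\tau$ with $e^{-2\pi^2\tau/3}=\rho^\circ$, and choose $t$ as in \eqref{eq:hump}. All five depths are interpolating for large $s$, by Theorem~\ref{thm:kernel}(a). Theorem~\ref{thm:risk} gives $R_1=\infty$, $R_2=R(t,1)$, $R_3=R_*$, $R_4=R(\infty,\rho^\circ)$ and $R_5=R(\infty,0)$.
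\end{proof}

\subsection{Proof of Proposition~\ref{prop:many}}

\begin{proof}
Equations \eqref{eq:corner} and \eqref{eq:biasdelta} hold for every $b\in L^2$. For $j\ge1$ let $\delta_j=2^{-j^2}$ and $E_j=\{\delta_j^k/2<w\le\delta_j^k\}$. These sets are disjoint and have positive measure. Define $b\ge0$ by $b^2=K\sum_j\delta_j\mathbf 1_{E_j}/|E_j|$, for a constant $K$. Then $b\in L^2$.

At $\delta=\delta_j$ we have $z_\delta\ge\kappa_\delta/(\kappa_\delta+1)$ on $E_j$, so $B\ge K\delta_j\kappa_\delta^2/(\kappa_\delta+1)^2$. Choose $K$ with $K\kappa_0^2/(\kappa_0+1)^2>c_2\sigma^2$. Then $R>R_*$ at $\delta_j$ for all large $j$.

At $\delta=\sqrt{\delta_j\delta_{j+1}}$, use $z_\delta\le1$ on $E_i$ for $i>j$, and $z_\delta\le C\delta/\delta_i$ on $E_i$ for $i\le j$. This gives $B\le C(\delta_{j+1}+\delta^2/\delta_j)=o(\delta)$. So $R<R_*$ at this point for all large $j$.

Hence $R(\infty,\cdot)$ crosses the level $R_*$ infinitely often. By Theorem~\ref{thm:risk}, any finite number of these crossings is shared by $\mathcal R$ for all large $s$.
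\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
By \eqref{eq:corner}, $V_1<V(\infty,1)$. So the set of $\rho$ with $V(\infty,\rho)<V_1$ lies in an interval $[0,\rho_0]$ with $\rho_0<1$. On this interval $B(\infty,\cdot)$ is continuous and positive. Hence $\sigma_c>0$.

Every point of $\Gamma$ is the limit of some sequence of interpolating depths, so $\limsup\mathcal R(D^*)\le\inf_\Gamma R<\infty$. By Theorem~\ref{thm:risk}, $t_{D^*}$ is bounded away from $0$, and every limit point of $(t_{D^*},\rho_{D^*})$ minimizes $R$ on $\Gamma$.

Let $\sigma<\sigma_c$. Then $R(\infty,\rho)>\sigma^2V_1$ for every $\rho\in[0,1]$. When $V(\infty,\rho)<V_1$, this follows from the definition of $\sigma_c$. Otherwise it follows from $B(\infty,\rho)>0$ if $\rho<1$, and from $V(\infty,1)>V_1$ if $\rho=1$. Since $\sigma^2V_1=\inf_tR(t,1)$, every limit point has $0<t<\infty$. That is, $D^*\asymp s^2$.

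Let $\sigma>\sigma_c$. Then $R(\infty,\rho)<\sigma^2V_1$ for some $\rho$, so no point $(t,1)$ with $t\le\infty$ is a minimizer. Neither is $(\infty,0)$, by \eqref{eq:end}, which holds for every nonzero $b\in L^2$. So every limit point has $0<\rho<1$. That is, $D^*\asymp s^3$.

It remains to prove finiteness. Write $\lambda_{t,1}=c/a_1$, where the random factor $c$ is independent of $\Xi_1$. Averaging over $\Xi_1$ gives
\[
\E_{\Xi_1}\frac{\lambda_{t,1}}{\lambda_{t,1}+\kappa}=g:=(1+4\kappa/c)^{-1/2},\qquad\E_{\Xi_1}\frac{\lambda_{t,1}\kappa}{(\lambda_{t,1}+\kappa)^2}=-\kappa\,\partial_\kappa g=\frac{g-g^3}2.
\]
Since $\E g=\gamma$, Jensen's inequality gives $\eta\le(\gamma-\gamma^3)/2$. Hence $V_1\ge(1+\gamma^2)/(1-\gamma^2)>1$.

At $(\infty,0)$ we have $\lambda=w(U)\le1$ and $\E[\lambda/(\lambda+1)]\ge\frac12\E\lambda=\frac12(2/\pi)^k$. If $\gamma\le\frac12(2/\pi)^k$, it follows that $\kappa\ge1$. Then $\kappa/(\lambda+\kappa)\ge\frac12$, so $\eta\ge\gamma/2$ and $V(\infty,0)\le1<V_1$. The set defining $\sigma_c$ is therefore nonempty, and $\sigma_c<\infty$.
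\end{proof}

\end{document}
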